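# The Limits of Last Layer Perturbation with Many Classes and Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

LLBoost raises the validation accuracy of a pre-trained network by adding to its last layer a random term orthogonal to the training features. The best such term solves a non-convex 0–1 problem that couples all the classes.

We find the value of this problem as the number of classes $K$ grows, in a model with $m$ class-balanced validation points, independent Gaussian wrong-class logits, and $d$ uninformative Gaussian features in the orthogonal space. Suppose first that $\log^4K\le d\le K^{O(1)}$. For $K\ll m\ll Kd$, and any law of the true-class logit with bounded density and polynomially bounded first moment, the best validation accuracy has an explicit formula. One least squares fit per class attains it asymptotically. For random labels and $m=K^{1+a+o(1)}d$ with $0<a<1$, the best layer fits $(t+o(1))Kd/(2\log K)$ points, where $t>1$ solves $(1-a)t=1+\log t$. Finally, for random labels with $d\ge K\log K$ and $m\ge K^2d\log^2K$, the best accuracy is $1/K+(1+o(1))\sqrt{d\log\log K/m}$.

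## 1 Introduction

Re-training a large network is expensive, so it is attractive to adjust only its last layer. LLBoost [1] does this without changing any training prediction. It samples perturbations orthogonal to the training features and keeps the one with the best validation accuracy. Its authors ask for schemes with provably larger gains, and they regard the orthogonality constraint as protection against overfitting. Both matters turn on the largest validation accuracy $A^*$ that any such perturbation achieves.

With random labels, finding $A^*$ is the Gardner–Derrida problem [3] of minimizing the errors of a perceptron above capacity. For two classes this is a spin glass problem. The largest experiment in [1], however, has a thousand classes. We show that with Gaussian features the problem can be solved explicitly when the number of classes is large.

To see what the answer should be, suppose each wrong class has a standard normal logit. A point is then correct once its own logit reaches about $\tau=\sqrt{2\log K}$. The points of one class are nearly orthogonal, so a weight vector of norm $r$ can raise their logits by any amounts whose squares sum to $r^2d$. Each class therefore faces a knapsack problem. The difficulty is the converse. Classes can also cooperate, by lowering one another's logits or by forming hierarchies at very different scales. We prove that, in the ranges of items 1 and 2 below, cooperation gains nothing to leading order.

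Our contributions, in the model of Section 3, are the following.

1. For $\log^4K\le d\le K^{O(1)}$ and $K\ll m\ll Kd$, we determine $A^*$ under mild conditions on the true-class logit, and we attain it in polynomial time (Theorem 1).
2. For the same $d$ and random labels, we determine $A^*$ to leading order from capacity up to $m=K^{2-\epsilon}d$ (Theorem 2).
3. For $d\ge K\log K$, random labels and $m\ge K^2d\log^2K$, we find the exact excess over chance, which obeys an iterated logarithm law. The same proof gives a uniform convergence bound for Gaussian features and arbitrary labels, with $\log\log K$ in place of the distribution-free $\log K$ (Theorem 3).

## 2 Related Work

The capacity of the binary perceptron was found in [2], and [3] studied its minimal error with the replica method. The link with Rademacher complexity is developed in [4]. Recently, [5] proved a variational formula for the free energy of the spherical perceptron, and [6] characterized what message passing algorithms achieve with a fixed number of outputs. These results do not let the number of classes grow. Zero-error capacity with many classes has been studied by replicas [7]. The threshold of $d/(2\log K)$ points per class matches the weak neighborliness threshold of [8], which concerns separating one class from the rest by a single hyperplane. Our upper bounds apply to the full argmax rule and allow errors.

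Distribution-free bounds for multiclass linear rules count sign patterns [9]. In the range of Theorem 2, counting overestimates the number of fitted points by a factor of order $\log K$. In uniform convergence it leaves a factor $\log K$, which is necessary for worst-case features by [10]. Nazarov showed that one polytope with $K$ facets has Gaussian perimeter $O(\sqrt{\log K})$ [11]. A partition into $K$ linear cells can have perimeter of order $K$, so Theorem 3 needs a different inequality. The effect of many classes on overfitting through accuracy queries is studied in [12].

We borrow random sampling of constraints from [13], the idea of a reverse isoperimetric inequality from [14], Lewis's position [15], and Pisier's rotation argument [16]. The lower bounds use a second moment combined with concentration as in [17], and Lindeberg replacement as in [18].

## 3 Preliminaries and Method

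**Model.** There are $N$ validation points in each of $K$ classes, and $m=KN$. Point $i$ has label $y_i$ and pre-trained logits $h_i\in\mathbb R^K$. Its features in the space orthogonal to the training features are $z_i\sim\mathcal N(0,I_d)$. The true-class logit $s_i=h_{i,y_i}$ has law $\nu$, and the other logits are standard normal. All these variables are independent.

A perturbation $V\in\mathbb R^{K\times d}$, with rows $v_k$, changes the logits to $h_i+Vz_i$ and leaves the training logits unchanged. Let $\widehat A(V)$ be the fraction of points whose true class has the strictly largest logit, and put

$$A^*=\max_V\widehat A(V).$$

The case $\nu=\mathcal N(0,1)$ is that of *random labels*.

Throughout, $K\to\infty$, and $d,N,\nu$ may depend on $K$. We write $L=\log K$ and $\tau=\sqrt{2L}$. Standard Gaussian measure is $\gamma$, and the normal distribution function is $\Phi$. We fix a constant $C_0$, on which other constants may depend. "With high probability" means with probability tending to one.

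Besides standard concentration inequalities, we use three known results.

**Lemma 1** (Ehrhard [19]). *If $\ell$ is convex, then $u\mapsto\Phi^{-1}(\gamma(\ell<u))$ is concave.*

**Lemma 2** (Gaussian Brascamp–Lieb inequality [20]). *Let $\zeta_1,\dots,\zeta_n$ be jointly Gaussian vectors whose joint covariance is at most $\operatorname{diag}(p_i\operatorname{Cov}\zeta_i)$. For $\Psi_i\ge0$,*
$$\mathbb E\prod_i\Psi_i(\zeta_i)\le\prod_i\big(\mathbb E\Psi_i(\zeta_i)^{p_i}\big)^{1/p_i}.$$

**Lemma 3** (ghost sample bound [21]). *Take $m$ independent points and a family of sets with at most $e^H$ traces on any $2m$ points. Suppose each set contains at most $M$ of the points in expectation. With probability at least $1-2e^{-H}$, none contains more than $C(M+H)$ of them.*

To count traces, recall that $n$ affine functions of $D$ variables have at most $(C(1+n/D))^D$ sign patterns.

**Method Overview.** Algorithm 1 gives each class a norm budget and spends it on the points that are cheapest to correct. Its parameter $\alpha$ plays the role of the radius in LLBoost. It needs one QR factorization per class.

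---

**Algorithm 1** (input: validation data with $N<d$, and $\alpha\in(0,1]$)

1. Sort the points of each class $k$ by decreasing $s_i$.
2. For each $n\le N$, take the minimum norm solution $v$ of $\langle v,z_i\rangle=(\tau-\alpha s_i)_+$ on the first $n$ points.
3. Let $u_k$ be the solution for the largest $n\ge0$ with $\|v\|^2\le1-\alpha^2$.
4. Return the matrix with rows $u_k/\alpha$.

---

## 4 Theoretical Results

We first reduce the problem to a single class. Fix a set $B$ of classes and a class $k\notin B$. For points of class $k$, the vectors $x_i=(z_i,(h_{ij})_{j\in B})$ are standard Gaussian. Let $f$ be a finite convex function of $x=(z,g)$. A set of these points is *$f$-captured* if some affine function $\varphi$ satisfies

$$s_i+\varphi(z_i)>f(x_i)\ \text{ on the set},\qquad \mathbb P\big(G+\varphi(z)>f(x)\big)\le\eta:=L^{20}/K.$$

Here $(G,x)$ is a fresh standard Gaussian vector. One should think of $f$ as the largest logit among the classes in $B$. The next bound holds for every $f$.

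**Proposition 1.** *Let $d\ge L^4$ and let $K$ be large. Fix $f$, a set of points, their values $s_i$, and a probability vector $\theta$ on them with $\max_i\theta_i^2\le L^{3/2}\|\theta\|^2/d$. Put $\bar s=\sum\theta_is_i$ and $\bar z=\sum\theta_iz_i$. Then*

$$\mathbb P(\text{the set is }f\text{-captured}\mid\bar z)\le\exp\left(-\frac{\tau^2-50\log L-\bar s_+^2-\|\bar z\|^2}{2\|\theta\|^2}\right).$$

**Proposition 2.** *Let $L^4\le d\le K^{C_0}$, $N\le Kd$ and $\mathbb E|s_i|\le K^{C_0}$. Suppose that, for every $B,k,f$, the probability that some $n$ points of class $k$ are $f$-captured is at most $e^{-d/L^2}$. Then with high probability, for every $V$, at most $2K/L^5$ classes have $n$ or more correct points.*

The proofs are in Appendices A and B. Now let $S:(0,1)\to\mathbb R$ be the decreasing quantile function of $\nu$, and define

$$F(\tau)=\sup\left\{p\in[0,1]:\ N\int_0^p\big(\tau-\alpha S(u)\big)_+^2\,du\le(1-\alpha^2)d\ \text{ for some }\alpha\in[0,1]\right\}.$$

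**Theorem 1.** *Let $L^4\le d\le K^{C_0}$, $N\to\infty$ and $N/d\to0$. Suppose $\nu$ has density at most $C_0$ and first absolute moment at most $K^{C_0}$. Then*

$$A^*=F(\tau)+o_P(1).$$

*For a suitable deterministic $\alpha$, Algorithm 1 has validation accuracy $A^*-o_P(1)$.*

**Remarks.** The proof is in Appendix C. If $N\le d/(2L)$, then $F(\tau)=1$ however poor the pre-trained model is. For scale, the ImageNet experiment of [1] has $N=50$ and $d/(2L)\approx76$.

If $\nu=\mathcal N(\tau+c,1)$, the pre-trained model is the Bayes rule and has accuracy $\Phi(c)+o(1)$, so every gain is overfitting. Yet taking $\alpha=1-\Delta/\tau$ shows that $A^*\to1$ whenever

$$\limsup\frac{N\tau}{d}<\sup_{\Delta>0}\frac{2\Delta}{\mathbb E(\Delta-c-G)_+^2}.$$

Thus preserving the training predictions does not prevent overfitting. In this example LLBoost is restrained by its blind sampling: by Hoeffding's inequality, it needs $e^{\Omega(m)}$ samples for a constant gain.

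For much larger validation sets, the choice of which points to fit changes the leading constant.

**Theorem 2.** *Let the labels be random and $L^4\le d\le K^{C_0}$. Suppose $N\ge d/(2L)$ and $N/d=K^{a+o(1)}$ for a fixed $a\in[0,1)$. Let $t(a)\ge1$ solve $(1-a)t=1+\log t$. Then*

$$mA^*=\big(t(a)+o_P(1)\big)\frac{Kd}{2\log K}.$$

The proof is in Appendix D. We have $t(0)=1$, $t(1/2)\approx5.36$, and $t(a)\to\infty$ as $a\to1$. Beyond that point the accuracy is close to chance, and we treat the partition as a whole.

**Proposition 3** (reverse isoperimetry). *Partition $\mathbb R^K$ by $\arg\max_k\langle w_k,x\rangle$, where $w_1,\dots,w_K$ are distinct. For each facet $e$ between two cells, let $a_e$ be its unit normal times its Gaussian area. For every $\delta>0$ there is a symmetric matrix $0\prec\Theta\preceq I$ with*

$$\sum_e\|\Theta a_e\|\le\delta,\qquad\det\Theta^{-1}\le e^{2K}(1+\tau/\delta)^K.$$

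**Theorem 3.** *Let $d\ge KL$.*

*(a) If the labels are random and $N\ge KdL^2$, then*
$$A^*=\frac1K+(1+o_P(1))\sqrt{\frac{d\log\log K}{m}}.$$

*(b) Take instead $m\ge KdL^2$ i.i.d. pairs $(z,y)$, with $z\sim\mathcal N(0,I_d)$ and any conditional law of $y$. Uniformly over classifiers $\arg\max_k\langle w_k,z\rangle$ with distinct rows, empirical and population accuracy differ by at most*
$$\left(\tfrac12+o_P(1)\right)\sqrt{Kd\log\log K/m}.$$

**Remarks.** The proofs are in Appendices E and F. The lower bounds in Theorems 2 and 3(a) use only $z$. Both results therefore also hold for the ordinary $K$-class perceptron, whose logits are $Vz$.

## 5 Discussion

In a Gaussian model with many classes, we found the largest validation accuracy that last layer perturbation can reach. In the range of Theorem 1, Algorithm 1 answers the question of [1] optimally, although the gain can consist entirely of overfitting.

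The results are asymptotic, and we report no experiments. For random labels, the transition between $N=K^{1-o(1)}d$ and $N=KdL^2$ remains open, as does Theorem 3 for $d<KL$. We also do not know whether the values in Theorem 2 for $a>0$, or in Theorem 3(a), can be reached in polynomial time.

# Appendix

## A Proof of Proposition 1

Put $\omega^2=\tau^2-44\log L-\bar s_+^2$. The claim is trivial unless this is positive, so take $\omega>0$. For $u\ge0$ we have $\Phi(-u)\ge e^{-u^2/2}/(\sqrt{2\pi}(1+u))$, which gives $\Phi(-\omega)\Phi(-\bar s)\ge\eta$.

Suppose $\varphi$ witnesses the capture, and put $\ell=f-\varphi-\bar s$. Restricting to $G\ge\bar s$ shows that $\gamma(\ell<0)\Phi(-\bar s)\le\eta$. Hence

$$\gamma(\ell<0)\le\Phi(-\omega),\qquad\sum_i\theta_i\ell(x_i)<0.\tag{1}$$

The second condition reads $\sum\theta_if(x_i)<\varphi(\bar z)+\bar s$. Given $\bar z$, these events are nested as $\varphi$ varies. It therefore suffices to bound the conditional probability for each fixed $\varphi$ satisfying the first condition. We may assume $\inf\ell<0$.

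By Lemma 1, a tangent line at zero gives $\beta>0$ with $\gamma(\ell<u)\le\Phi(-\omega+\beta u)$ for all $u$. So under $\gamma$, the function $Z=\omega-\beta\ell$ is stochastically dominated by a standard normal. By (1), $\sum\theta_iZ(x_i)>\omega$.

Write $\sigma=\|\theta\|$, $a_i=\theta_i/\sigma$, $c_i=1-a_i^2$, $\kappa=\max a_i^2$ and $\xi=\bar z/\sigma$. Given $\xi$, the $z_i$ have means $a_i\xi$ and covariances $c_iI$. Their joint covariance is $(I-aa^T)\otimes I\preceq I$, and $\prod_ie^{-a_i\langle\xi,z_i\rangle}=e^{-\|\xi\|^2}$. Apply Lemma 2, with $p_i=1/c_i$, to the functions $\Psi_i(x)e^{-a_i\langle\xi,z\rangle}$. Completing the square gives

$$\mathbb E\Big[\prod_i\Psi_i(x_i)\,\Big|\,\xi\Big]\le e^{\|\xi\|^2/2}\prod_i\Big(\mathbb E_\gamma\Psi_i(\sqrt{c_i}\,z,g)^{1/c_i}\Big)^{c_i}.\tag{2}$$

For $1/2\le c\le1$, the density of $\mathcal N(0,cI_d)$ relative to $\gamma$ has $L$-th moment

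$$c^{-(L-1)d/2}\big(1+(L-1)(1-c)\big)^{-d/2}\le e^{L^2d(1-c)^2/2}.$$

Take $\Psi_i=e^{\lambda a_iZ}$ with $\lambda\ge0$. By Hölder's inequality with exponents $L/(L-1)$ and $L$, the $i$-th factor in (2) is at most

$$\exp\left(\frac{\lambda^2a_i^2}{2c_i(1-1/L)}+\frac{Lda_i^4}{2}\right).$$

Markov's inequality, optimized over $\lambda$, now bounds the conditional probability by

$$\exp\left(\frac{\|\bar z\|^2-(1-\kappa)(1-1/L)\omega^2+Ld\kappa\sigma^2}{2\sigma^2}\right).$$

Since $\sigma^2\le\max\theta_i$, we have $\sigma^2\le\kappa\le L^{3/2}/d$. Thus $Ld\kappa\sigma^2\le1$ and $(\kappa+1/L)\omega^2\le4$, and the claim follows. ∎

## B Proof of Proposition 2

We describe a small set of rows accurately and compare each remaining class only with those. Write $|\cdot|$ for the $\ell_1$ norm. Choose an integer $Q\ge Kdm$, polynomial in $K$, that with high probability bounds the absolute value of every data entry. Work on this event, and put $\rho=Q^{-3}$.

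**Bounding the weights.** Given $V$, consider the following inequalities for each correct point $i$, with $k=y_i$ and $j\ne k$:

$$s_i-h_{ij}+\langle v_k-v_j,z_i\rangle+\rho(1+|v_k-v_j|)\ge0.\tag{3}$$

They remain true after the data are rounded to the nearest multiples of $\rho$. Fix also the signs of all coordinates of all $v_k-v_j$. We obtain a feasible rational linear system of polynomial size, which has a solution with entries at most $\exp(K^C)$. That solution satisfies (3) for the true data with $2\rho$ in place of $\rho$. We call it $V$ from now on, keeping the original set of correct points.

**Choosing $B$.** Let $r=\lceil K/L^{10}\rceil$. For $|B|=r$ and $k\notin B$, put

$$\pi_k=\mathbb P\Big(G_k+\langle v_k,z\rangle>\max_{j\in B}\big(G_j+\langle v_j,z\rangle\big)\Big),$$

where all variables are standard Gaussian. For a uniformly random $B$, symmetry gives $\mathbb E\sum_{k\notin B}\pi_k=(K-r)/(r+1)\le L^{10}$. Choose $B$ for which the sum is at most $L^{10}$. All but $2K/L^{10}$ classes outside $B$ then have $\pi_k\le\eta/2$.

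**Rounding.** Take a minimum spanning tree of $(v_j)_{j\in B}$ in the $\ell_1$ norm. Round each edge vector $u$ with error at most $Q^{-6}(1+|u|)$. Using floating point, the rounded vector comes from a fixed set of size $e^{CdL}$. Place a root at zero and sum along the tree to obtain $(\tilde v_j)_{j\in B}$. There are at most $e^{CrdL}$ possibilities for $B$ and these vectors.

For $k\notin B$, let $v_l$ be the nearest row in $B$, and set $\tilde v_k=v_k+\tilde v_l-v_l$. For $j\in B$, every edge on the tree path from $l$ to $j$ has length at most $|v_l-v_j|\le2|v_k-v_j|$. Therefore

$$|(\tilde v_k-\tilde v_j)-(v_k-v_j)|\le2KQ^{-6}(1+|v_k-v_j|).\tag{4}$$

So for $k\notin B$ and $j\in B$, the new rows satisfy (3) strictly with $3\rho$ in place of $\rho$. Define

$$f_l(z,g)=\max_{j\in B}\big(g_j+\langle\tilde v_j,z\rangle-3\rho|\tilde v_j-\tilde v_l|\big),\qquad\varphi(z)=\langle\tilde v_k,z\rangle+3\rho(1+|\tilde v_k-\tilde v_l|).$$

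By the triangle inequality, every correct point of class $k$ satisfies $s_i+\varphi(z_i)>f_l(x_i)$.

Suppose a fresh point with $\|z\|_\infty\le Q$ satisfies $G_k+\varphi>f_l$ but lies outside the event defining $\pi_k$. By (4), some $j\in B$ has

$$\big|G_k-G_j+\langle v_k-v_j,z\rangle\big|\le C\rho(1+|v_k-v_j|).$$

The Gaussian variable on the left has standard deviation at least $(1+|v_k-v_j|)/\sqrt{2d}$. Hence

$$\mathbb P(G_k+\varphi>f_l)\le\pi_k+CK\rho\sqrt d+\mathbb P(\|z\|_\infty>Q)\le\pi_k+1/K.$$

For all but $4K/L^{10}$ classes, the correct points are thus $f_l$-captured for some $l\in B$.

**Union bound.** Fix $B$ and its rounded rows. Call $k\notin B$ bad if some $n$ of its points are $f_l$-captured for some $l$. These events are independent across classes, and each has probability at most $Ke^{-d/L^2}\le e^{-d/(2L^2)}$. The probability that $K/L^5$ or more classes are bad is at most $e^{-Kd/(3L^7)}$. There are only $e^{CKd/L^9}$ choices of $B$ and its rounded rows, which completes the proof. ∎

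## C Proof of Theorem 1

Fix a small $\epsilon>0$, and write $s_i=S(U_i)$ with $U_i$ uniform. Except with probability $e^{-c_\epsilon N}$, a class is *typical*, meaning that:

- its order statistics satisfy $|U_{(j)}-j/N|\le\epsilon$ for all $j$;
- the squared singular values of its $N\times d$ feature matrix lie in $[(1-\epsilon)d,(1+\epsilon)d]$.

The integrand defining $F$ is nondecreasing in $u$. So shrinking $p$ by a factor shrinks the integral by at least that factor.

**Lower bound.** Choose a feasible pair $(p,\alpha)$ with $p\ge F(\tau)-\epsilon$ and $\alpha>0$. This is possible because $\alpha=0$ can be replaced by a small positive value after shrinking $p$ slightly. We may assume $p>3\epsilon$. In a typical class, the first $\lfloor(p-3\epsilon)N\rfloor$ points satisfy

$$\sum_i(\tau-\alpha s_i)_+^2\le N\int_0^{p-\epsilon}(\tau-\alpha S(u))_+^2\,du\le(1-\epsilon)(1-\alpha^2)d.$$

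Their minimum norm solution is within budget. Algorithm 1 therefore gives each of them $\alpha s_i+\langle u_k,z_i\rangle\ge\tau$.

For $j\ne y_i$, the row $u_j$ is independent of point $i$. Given $u_j$, the variable $\alpha h_{ij}+\langle u_j,z_i\rangle$ is centered normal with variance at most one. The expected fraction of all points at which some competitor reaches $\tau$ is thus at most $K\Phi(-\tau)\to0$. Hence the accuracy is at least $F(\tau)-4\epsilon-o_P(1)$.

**Upper bound.** We may assume $N\ge d/(2L)$, since otherwise $F(\tau)=1$. Put $\tau'=\tau-\epsilon$ and $p=F(\tau')+\epsilon$. We show that $A^*\le p+3\epsilon+o_P(1)$, and may assume $p+3\epsilon<1$.

Let $n=\lceil(p+\epsilon)N\rceil$, $d'=(1+\epsilon)d$ and $s'_j=S(\min(j/N,p))$. Since $p$ is infeasible at $\tau'$,

$$\sum_{j\le n}(\tau'-\alpha s'_j)_+^2>(1-\alpha^2)d'\qquad\text{for all }\alpha\in[0,1].$$

By the minimax theorem, with $\theta$ ranging over probability vectors in $\mathbb R^n$,

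$$\tau'>\max_{\substack{\alpha\ge0\\\alpha^2+\|v\|^2\le1}}\ \min_j\big(\alpha s'_j+\sqrt{d'}\,v_j\big)=\min_\theta\sqrt{\langle\theta,s'\rangle_+^2+d'\|\theta\|^2}.\tag{5}$$

The minimizer has the form $\theta_j=(\lambda-\beta s'_j)_+$ with $\beta\ge0$. Its largest entry is repeated on all indices $j\ge pN$, of which there are at least $\epsilon N$. Hence

$$\|\theta\|^2\le\max_j\theta_j^2/\|\theta\|^2\le1/(\epsilon N),$$

and Proposition 1 applies to $\theta$.

Suppose at least $(p+3\epsilon)N$ points of a typical class are $f$-captured. Sort them by decreasing $s_i$, discard the first $\lceil\epsilon N\rceil$, and keep the next $n$. The $j$-th point kept has logit at most $s'_j$. Raising it to $s'_j$ preserves capture. Typicality also gives $\|\bar z\|^2\le d'\|\theta\|^2$.

Given the $s_i$, there are at most $2^N$ such sorted sets. By (5) and Proposition 1, the probability of a captured set of the stated size is at most

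$$e^{-c_\epsilon N}+2^Ne^{-\epsilon^2\tau N/2}\le e^{-d/L^2}.$$

Proposition 2 now gives $A^*\le F(\tau-\epsilon)+4\epsilon+o_P(1)$.

**Continuity.** Let $(p,\alpha)$ be feasible at $\tau-\epsilon$, and put $\psi=\tau-\alpha S$. Outside $D=\{0<\psi\le\sqrt\epsilon\}$ we have $\psi_+\le(\psi-\epsilon)_+/(1-\sqrt\epsilon)$. If $\alpha\ge1/2$, then $D$ has measure at most $2C_0\sqrt\epsilon$, and we discard it. If $\alpha<1/2$, then $D$ costs at most $N\epsilon\le\epsilon(1-\alpha^2)d$.

In either case, a set of measure at least $p-C\sqrt\epsilon$ costs at most $(1+C\sqrt\epsilon)(1-\alpha^2)d$ at level $\tau$. An initial interval of the same measure costs no more, and shrinking it restores the budget. So $F(\tau-\epsilon)\le F(\tau)+C\sqrt\epsilon$. Letting $\epsilon\to0$ slowly proves both claims. ∎

## D Proof of Theorem 2

Let $J(u)=u-1-\log u$. For $t>1$, the sign of $J(t)-at$ is that of $t-t(a)$. For a fixed $t$, put $n=\lceil td/(2L)\rceil$. Then $n\to\infty$ and $n=o(d)$.

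**Upper bound.** Let $t>t(a)$. Apply Proposition 1 to a fixed set of $n$ points with uniform weights. The variable $X=n(\bar s^2+\|\bar z\|^2)$ has law $\chi^2_{d+1}$. A probability is at most its $(1-1/t)$-th power, so the set is captured with probability at most

$$\mathbb E\exp\Big(-\tfrac12(1-1/t)\big(td-o(d)-X\big)\Big)=e^{-dJ(t)/2+o(d)}.$$

There are at most $e^{atd/2+o(d)}$ such sets in a class. By Proposition 2, all but $r=\lfloor2K/L^5\rfloor$ classes have fewer than $n$ correct points.

It remains to bound the exceptional classes. For any fixed $V$ and any set of $r$ classes, count the points whose label lies in the set and wins within it. As the labels are random, the expected count is $N$. Lemma 3, with $H=CrdL$, bounds all these counts simultaneously by $C(N+rdL)=o(Kd/L)$.

**Lower bound.** Let $0<t<t(a)$. We claim that for some $\delta>0$, with high probability a given class has a unit vector $v$ with $\langle v,z_i\rangle\ge(1+\delta)\tau$ at $(1-o(1))n$ points. If $t<1$, minimum norm interpolation on $n$ points gives this. So assume $1<t<t(a)$, and fix $u>t$ with $J(u)<at$.

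For a set $E$ of points, let $Y_E=|E|^{-1/2}\sum_Ez_i$. Call a set $E$ of size $n$ *good* if:

- $ud\le\|Y_E\|^2\le ud+1$;
- its centered feature matrix has operator norm at most $\sqrt d+2\sqrt n$;
- the projections of its centered features on $Y_E/\|Y_E\|$ have squares summing to at most $2n$.

The centered features are independent of $Y_E$, so $\mathbb P(E\text{ good})=e^{-dJ(u)/2+o(d)}$.

Let $E$ be good, and let $D=E\cap E'$ have size $\beta n$. The last two conditions give $\|Y_D\|^2\le u_\beta d+o(d)$, where $u_\beta=1+\beta(u-1)$. Given the points in $E$, we have $Y_{E'}=\sqrt\beta\,Y_D+\sqrt{1-\beta}\,Y$ with $Y$ standard Gaussian. Markov's inequality for $\exp((1-1/u)\|Y_{E'}\|^2/2)$ gives, uniformly in $\beta$,

$$\mathbb P(E'\text{ good}\mid E\text{ good})\le e^{-d(J(u)-J(u_\beta))/2+o(d)}\le e^{-d(1-\beta)J(u)/2+o(d)}.$$

The second step uses convexity of $J$. The fraction of sets $E'$ with this overlap is at most $2^n(n/N)^{\beta n}=e^{-\beta atd/2+o(d)}$. Since $J(u)<at$, the second moment method shows that a good set exists with probability at least $e^{-o(d)}$.

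Now consider

$$M=\max_{\|v\|=1,\ |E|=n}\ n^{-1/2}\sum_{i\in E}\min\big(\langle v,z_i\rangle,\sqrt{ud/n}\big).$$

This is a 1-Lipschitz function of the features, and a good set forces $M\ge\sqrt{ud}-\sqrt{2n}$. Gaussian concentration gives $M\ge(1-o(1))\sqrt{ud}$ with high probability. The claim follows for any $\delta$ with $(1+\delta)^2<u/t$.

Choose such a vector $v_k$ from each class's own data, using a random unit vector if none exists. Randomizing by a rotation makes each $v_k$ uniform on the sphere. With high probability all points have $\|z_i\|^2\le(1+o(1))d$. Given the data of its own class, such a point has a competitor reaching $(1+\delta)\tau$ with probability at most

$$K\exp\big(-d(1+\delta)^2\tau^2/(2\|z_i\|^2)\big)\to0.$$

A large multiple of $V$ therefore classifies $(1-o_P(1))Kn$ points correctly. ∎

## E Proof of Proposition 3

Number the cells with nonempty interior $0,\dots,r$. We may assume $r\ge1$. Their adjacency graph is connected. For an edge $e=(j,k)$, orient the normal so that $a_e=c_e(w_j-w_k)$ with $c_e>0$. Let $b_e=\mathbf e_j-\mathbf e_k\in\mathbb R^r$, where $\mathbf e_0=0$. Let $\overline W$ have rows $w_k-w_0$, and put

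$$\Lambda=\sum_ec_eb_eb_e^T,\qquad M=\Lambda\overline W,\qquad q_e=c_e\Lambda^{-1}b_e.$$

Then $a_e=M^Tq_e$. By the divergence theorem, row $M_k$ is the integral of $x\,d\gamma$ over cell $k$. Hence $\sum_k\|M_k\|$ is at most the expected maximum of $K$ standard normal variables, which is at most $\tau$.

Let $T$ range over sets of $r$ edges, and let $q_T$ be the matrix with the corresponding columns. We have

$$\sum_eq_eb_e^T=I,\qquad\sum_T|\det q_T|=1.\tag{6}$$

The second identity is the matrix-tree theorem.

Choose $\Gamma$ to maximize $|\det\Gamma|$ subject to $\sum_e\|\Gamma q_e\|\le r$. By polar decomposition we may take $\Gamma$ positive definite. The first order condition is

$$\sum_e\frac{(\Gamma q_e)(\Gamma q_e)^T}{\|\Gamma q_e\|}=I.$$

The Cauchy–Binet formula, Hadamard's inequality and (6) give

$$1=\sum_T\frac{\det(\Gamma q_T)^2}{\prod_{e\in T}\|\Gamma q_e\|}\le\sum_T|\det(\Gamma q_T)|=\det\Gamma.$$

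The first identity in (6) gives $\operatorname{tr}\Gamma\le\sum_e\|\Gamma q_e\|\|b_e\|\le2r$. Truncate the eigenvalues of $\Gamma$ at one to obtain $\Gamma'$. Then $\det\Gamma'\ge e^{-\operatorname{tr}\Gamma}\det\Gamma\ge e^{-2K}$.

Set $R=(K/\delta)\Gamma'^{-1}M$ and $\Theta=(I+R^TR)^{-1/2}$. Since $\|\Theta R^T\|_{\rm op}\le1$,

$$\sum_e\|\Theta a_e\|=\frac\delta K\sum_e\|\Theta R^T\Gamma'q_e\|\le\delta.$$

Finally, Hadamard's inequality and the AM–GM inequality give

$$\det\Theta^{-2}=\frac{\det\big(\Gamma'^2+(K/\delta)^2MM^T\big)}{(\det\Gamma')^2}\le e^{4K}\prod_k\big(1+K\|M_k\|/\delta\big)^2\le e^{4K}(1+\tau/\delta)^{2K}.\qquad∎$$

## F Proof of Theorem 3

The distance between two classifiers is the $\gamma$-probability that they disagree.

**Metric entropy.** We claim that for $0<\delta<1$, the linear classifiers have a $\delta$-net whose size has logarithm at most

$$H(\delta)=\tfrac12Kd\log L+CKd\log(2/\delta).\tag{7}$$

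Write the weight matrix as $W_0U$, where $W_0$ is $K\times K$ and $U$ has $K$ orthonormal rows. Any $M$ classifiers on $\mathbb R^K$ at mutual distance at least $\delta$ are distinguished by some $O(\log M/\delta)$ points. Counting sign patterns gives $\log M\le CK^2\log(K/\delta)\le CKd\log(2/\delta)$. So we may fix $W_0$. Take $\Theta$ from Proposition 3.

For independent standard Gaussians $x,x'\in\mathbb R^K$, let $x(t)=\cos(t\Theta)x+\sin(t\Theta)x'$. At each time, $x(t)$ is standard Gaussian, and its velocity is $\Theta$ times an independent standard Gaussian. For smooth $\psi$ this gives

$$\mathbb E|\psi(x(\pm1))-\psi(x)|\le\mathbb E\|\Theta\nabla\psi(x)\|.$$

Approximate the indicators of the cells by smooth functions and sum over cells. Each of $x(\pm1)$ then leaves the cell of $x$ with probability at most $\sum_e\|\Theta a_e\|\le\delta$.

Let $\mathbf G$ be a standard Gaussian $K\times d$ matrix, and put

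$$\widetilde U=(\cos\Theta)U+\sqrt{\delta/d}\,(\sin\Theta)\mathbf G.$$

Take $x=Uz$ and $x'=\mathbf Gz/\|z\|$. When $\|z\|^2\le d/\delta$, the point $\widetilde Uz$ lies on the segment from $x(-1)$ to $x(1)$. Cells are convex, so the expected distance between $W_0\widetilde U$ and $W_0U$ is at most $3\delta$. Also $\mathbb E\|\widetilde U\|_F^2\le K$. With probability at least $1/3$, the distance is at most $9\delta$ and $\|\widetilde U\|_F^2\le3K$.

For classifiers $W_0U$ more than $18\delta$ apart, these sets of matrices $\widetilde U$ are disjoint. They lie in a ball of volume at most $(6\pi e/d)^{Kd/2}$. The density of $\widetilde U$ is at most $(d/(2\pi\delta))^{Kd/2}(\det\sin\Theta)^{-d}$. So there are at most $(C/\delta)^{Kd/2}(\det\Theta)^{-d}$ such classifiers. Proposition 3 and a rescaling of $\delta$ give (7).

**Upper bounds.** For (a), regard $(h,z)$ as one Gaussian feature vector, of dimension $K+d=(1+o(1))d$. The number of correct points of a fixed classifier has mean $N$ and variance at most $N$. Two classifiers at distance $\delta$ differ in correctness on $2N\delta$ points in expectation.

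Put $\lambda=N/(Kd)\ge L^2$. Fix a small $\delta$, and chain through nets at scales $\delta_j=2^{-j}\delta$, stopping when $\delta_j\le1/\lambda$. With high probability the following bounds hold for all classifiers.

- By Bernstein's inequality, the coarsest net contributes at most $(1+o(1))\sqrt{2NH(\delta)}$.
- By the same inequality, link $j$ contributes at most $C\sqrt{N\delta_jH(\delta_j)}+CH(\delta_j)$.
- By Lemma 3, the remainder contributes at most $CKd(L+\log\lambda)$.

Since $\lambda\ge L^2$, the total deviation is at most $(1+C\sqrt\delta+o(1))\sqrt{NKd\log L}$. Divide by $m$ and let $\delta\to0$.

For (b), repeat the argument with $m$ in place of $N$. The variance on the coarsest net is now at most $m/4$, which gives the factor $1/2$.

**Lower bound in (a).** Fix a small $\epsilon>0$. By a volume bound, there are $q$ unit vectors at mutual distance at least $L^{-1/2+\epsilon}$, with $\log q=(1/2-2\epsilon+o(1))d\log L$. Give each class an independently rotated copy of this set, and form $W$ by choosing one row from each copy.

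Call $W$ *regular* if $\|WW^T-I\|_{\rm op}\le C/\sqrt L$. Since $d\ge KL$, a matrix with independent uniform rows is regular with high probability. Fix rotations for which a $1-o(1)$ fraction of the choices is regular. To each regular $W$ attach the classifier $(WW^T)^{-1/2}W$. Its rows are orthonormal, so its cells have measure exactly $1/K$. Each row has moved by only $O(L^{-1/2})$.

Suppose two regular matrices choose different vectors for class $k$. Their $k$-th logits then have correlation at most $1-cL^{-1+2\epsilon}$. For a fixed $D$, define $u$ by $\Phi(-u)=D/K$. By considering their sum, both logits exceed $u$ with probability $o(1/K)$. Class $k$ wins with a logit below $u$ with probability at most $e^{-D}/K$. As $D$ is arbitrary, the two $k$-th cells intersect in measure at most $\beta/K$, where $\beta\to0$ uniformly. So matrices sharing a fraction $p$ of their rows give classifiers that agree with probability at most $p+\beta(1-p)$.

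Split the data into $N$ independent blocks, each with one point per class. Let $X_W$ be the number of correct points in a block, minus one. The covariance of $X_W$ and $X_{W'}$ is their agreement probability minus $1/K$. Take a centered Gaussian process with this covariance and add a common $\mathcal N(0,1/K)$ variable, which does not change the expected maximum. By Slepian's inequality, that expected maximum is at least $\sqrt{1-\beta}$ times the expected maximum, over regular $W$, of

$$Y_W=K^{-1/2}\sum_kg_{k,w_k},$$

where the $g_{k,w}$ are independent standard normals. Over all choices of $W$, the maximum of $Y$ is $(1+o_P(1))\sqrt{2K\log q}$. Its location is uniform, hence regular with high probability. By Gaussian concentration, the expected maximum over regular $W$ is $(1+o(1))\sqrt{2K\log q}$.

It remains to pass from Gaussian blocks to the data. Put $H=K\log q$. For $0<t\le1$, the function $t^{-1}\log\sum_We^{t(\cdot)}$ is within $H/t$ of the maximum. Replace the blocks by Gaussian ones, one at a time. The first two Taylor terms agree in expectation. For either kind of block, the remainder is at most

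$$Ct^2\sup_{0\le s\le t}\mathbb E\frac{\langle|X|^3e^{sX}\rangle}{\langle e^{sX}\rangle}\le Ct^2\sup_{0\le s\le t}\Big(\mathbb E\langle X^6e^{2sX}\rangle\ \mathbb E\langle e^{-2sX}\rangle\Big)^{1/2}\le Ct^2.$$

Here $\langle\cdot\rangle$ averages over $W$ with weights independent of the block. We used the Cauchy–Schwarz and Jensen inequalities, and the fact that $X_W+1$ is Binomial$(K,1/K)$ for a data block.

With $t=(H/N)^{1/3}$, the total error is $O(H^{2/3}N^{1/3})=o(\sqrt{NH})$. A large multiple of any of these classifiers overrides the pre-trained logits, so

$$\mathbb E[mA^*]\ge N+(1-o(1))\sqrt{(1-4\epsilon)\,md\log L}.$$

Changing one point changes $mA^*$ by at most one, so its fluctuations are $O_P(\sqrt m)$. Letting $\epsilon\to0$ completes the proof. ∎
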